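# When Subgroup Selection for Linear Regression Needs No p-Value Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup methods for linear regression search many regions of feature space, keep the one where a linear model fits best, and interpret its coefficients. Izzo, Liu and Zou (2023) asked how to obtain valid p-values for these coefficients without a Bonferroni correction. We identify conditions under which no correction is needed. Suppose that the candidates are listed independently of the responses, each contains a constant fraction of the $n$ observations, and the noise is smooth (for example, Gaussian or Laplace). Consider a fixed number of bounded, well-conditioned regressors and independent symmetric errors with bounded fourth moments. Then the probability of selecting a subgroup on which the mean is linear, and wrongly rejecting with the usual level-$\alpha$ robust $t$-test, is at most $\alpha+o(1)$. This holds for up to $\exp(o(n))$ candidates, including axis-aligned boxes in $o(n)$ dimensions, and that threshold is sharp. The best subgroup need not be unique or stable. For a randomized treatment whose effect is constant on the selected subgroup, we prove a finite-sample counterpart that allows a nonlinear baseline and a simultaneous search over covariate adjustments. Both results follow from a new isolation inequality for least-squares fits.

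## 1 Introduction

A linear model that describes a population poorly may describe part of it well. Subgroup selection looks for such a part, usually a box defined by a range for each feature. The purpose is often scientific: the analyst wants to know which covariates matter in the subgroup, and with what confidence.

For example, suppose that a study relates recovery time to a drug dose and several clinical measurements. The analyst tries many eligibility rules, keeps the one with the smallest mean squared error (MSE), and finds a significant dose coefficient. The same data chose the subgroup and produced the p-value. A Bonferroni correction over $K$ rules would widen the confidence interval by a factor of order $\sqrt{\log K}$. For boxes in $d$ dimensions, $\log K$ can exceed $d$.

Izzo, Liu and Zou (2023), who introduced the DDGroup method for this task, leave valid p-values as an open problem. They also note that the selected region can be unstable when many regions fit about equally well. In that case one cannot argue that the search eventually finds a single true region.

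We show that neither the size of the search nor its instability need matter. A search for a good fit is driven by the magnitudes of the errors, while the $t$-statistic is driven by their signs. The difficulty is that each candidate refits its own coefficients, so the signs do affect its score. An exponentially large search might exploit this small effect. We prove that it cannot until $\log K$ is comparable to $n$.

### 1.1 Our Contributions

All results require smooth noise and a candidate list that does not depend on the responses being analyzed.

- **Fixed regressors (Theorem 4.2).** With symmetric errors and a fixed number of regressors, the uncorrected robust $t$-test is asymptotically valid for selected subgroups on which the mean is linear or nearly so. In the exactly linear case, the only condition on the size of the search is $\log K=o(n)$. The mean elsewhere is arbitrary.
- **A randomized regressor (Theorem 4.4).** We bound the error of the classical $t$-test for an effect that is constant on the selected subgroup. The search may also range over adjustment covariates and a nonconvex class of fitted functions.
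- **An isolation inequality (Lemma 4.1).** In any family of least-squares fits, candidates with nearly optimal scores have nearly identical residuals, at all scales simultaneously.
- **Sharpness (Proposition 5.1).** Validity can fail with $\exp(\delta n)$ boxes for every $\delta>0$. Smoothness, symmetry and near-linearity each cannot be dropped from Theorem 4.2.

For DDGroup, this lets one held-out sample both choose the hyperparameters and supply the p-values. We do not analyze p-values computed on the sample that DDGroup used to grow its boxes.

### 1.2 Related Work

Izzo, Liu and Zou (2023) prove region recovery under a large gap in noise variance. Izzo and Melvin (2025) develop the framework for the Cox model. Guo and He (2021) and León and Anderson (2026) correct the winner's curse for subgroups chosen by their estimated effect. Our results concern subgroups chosen by fit.

General post-selection methods widen intervals to cover all candidates (Berk et al., 2013) or condition on the selection event (Lee et al., 2016; Chen and Bien, 2020). Leeb and Pötscher (2005) explain why ignoring selection fails in general. Sample splitting is valid, but neither selection nor inference then uses all the data.

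Uncorrected inference is known to work when the selected object settles near a deterministic target, as in threshold regression (Hansen, 2000) and certain lasso problems (Zhao, Witten and Shojaie, 2021). It can also survive a specification pretest whose null is true (de Chaisemartin and D'Haultfœuille, 2024). Symmetry of the errors is a classical way to separate estimated weights from estimated coefficients (Carroll and Ruppert, 1982). Comparing with a fit made under the null is standard in randomization inference (Rosenbaum, 2002). We use both ideas. The new step is to carry them through an exponentially large, nonconvex search with no identified optimum.

Semiparametric theory usually controls overfitting by entropy conditions or cross-fitting (Chernozhukov et al., 2018). Known ways to avoid these use Gaussian covariates in a linear model (Wager et al., 2016), convex penalties with Gaussian designs (Bellec and Zhang, 2023), or algorithmic stability (Chen, Syrgkanis and Austern, 2022). For a randomized regressor with a constant effect, Theorem 4.4 needs none of them.

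Lemma 4.1 is related to winner-gap bounds in random optimization (Beier and Vöcking, 2006) and to results on near-maxima of Gaussian fields (Chatterjee, 2014; Ding, Eldan and Zhai, 2015). Its proof combines the Maurey–Pisier rotation of a Gaussian pair (Pisier, 1986) with the Hardy–Littlewood maximal inequality.

## 2 Problem Setup

We observe $y\in\mathbb R^n$ and condition on the features that define subgroups. A *candidate* $\kappa$ specifies a subgroup $R_\kappa\subseteq\{1,\dots,n\}$ and a least-squares regression on it. With $\mathrm{RSS}_\kappa$ its residual sum of squares, define

$$\mathrm{score}(\kappa)=w_\kappa\,\mathrm{RSS}_\kappa+\mathrm{pen}_\kappa .$$

The weights and penalties are fixed. For example, minimizing MSE among subgroups of size at least $cn$ corresponds to $w_\kappa=cn/|R_\kappa|$ and no penalty.

The selected candidate $\hat\kappa$ may be any measurable function of the data satisfying

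$$\mathrm{score}(\hat\kappa)\le\min_\kappa\mathrm{score}(\kappa)+s\sigma^2. \tag{1}$$

Here $\sigma$ is the noise scale in Assumption 2 below, and $s\ge0$ is a deterministic tolerance. Within this tolerance, the analyst may even choose the smallest p-value.

**Setting I: fixed regressors.** Let $y=\mu+\varepsilon$, with $\mu\in\mathbb R^n$ arbitrary. Each candidate is a subgroup $R$, on which we regress $y_i$ on $x_i\in\mathbb R^p$. The features defining $R$ may include these regressors and any number of others.

Let $\hat\beta_R$ be the least-squares coefficients. Let $\beta_R$ be those obtained with $\mu$ in place of $y$. The *misfit* $b_R$ has entries $\mu_i-x_i^\top\beta_R$ on $R$ and zero elsewhere. For a fixed coordinate $j$, set

$$T_R=(\hat\beta_{R,j}-\beta_{R,j})/\mathrm{se}_{R,j},$$

where $\mathrm{se}_{R,j}$ is the sandwich standard error of White (1980).

**Setting II: a randomized regressor.** Let

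$$y_i=\theta_i a_i+\mu_i+\varepsilon_i,\qquad a=\bar a+\eta,$$

where $\theta,\mu,\bar a$ are arbitrary fixed vectors and $\eta$ is random. A candidate specifies a subgroup $R_\kappa$, adjustment covariates $X_\kappa$ and an offset $f_\kappa\in\mathbb R^n$. It regresses $y-f_\kappa$ on $a$ and $X_\kappa$ within $R_\kappa$. Searching over offsets fits a function class jointly with the treatment coefficient.

Let $\Pi_\kappa$ be the orthogonal projection onto vectors supported on $R_\kappa$ and orthogonal to the columns of $X_\kappa$. Call $\kappa$ *admissible* if $\theta_i$ equals a constant $\theta_\kappa$ on $R_\kappa$ and $\Pi_\kappa\bar a=0$. Under simple randomization, an intercept ensures the second condition. For admissible $\kappa$, let $T_\kappa$ be the classical $t$-statistic for the coefficient of $a$, centered at $\theta_\kappa$.

## 3 Algorithmic Framework

The procedure has three phases.

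- **Phase 1:** List the candidates without using the responses to be analyzed. In Setting II, do not use $a$ either.
- **Phase 2:** Fit the candidates and select one satisfying (1).
- **Phase 3:** On the same observations, report the ordinary test and confidence interval for that candidate.

Phase 1 may list all sufficiently large boxes in $d$ features. Boxes have VC dimension $2d$, so for $2d\le n$ they define at most $(en/2d)^{2d}$ subgroups. The logarithm of this count is $o(n)$ whenever $d=o(n)$.

Alternatively, Phase 1 may run DDGroup on an independent training sample, once for each hyperparameter setting. Phase 2 then refits every resulting region on the held-out sample. Our results apply conditionally on the training sample, so no third sample is needed.

## 4 Theoretical Guarantees

Proofs are in Appendix B. Throughout, $N$ is a standard normal variable, and $c,q,\sigma,B$ are positive constants that do not depend on $n$.

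1. The candidate family is finite and nonrandom, and $w_\kappa\in[c,1]$.
2. *(Smooth noise.)* We can write $\varepsilon=\zeta+\sigma Dg$, where $g\sim\mathcal N(0,I_n)$ is independent of $(\zeta,D)$. The matrix $D$ is diagonal with independent entries in $\{0,1\}$, and $\mathbb P(D_{ii}=1\mid\varepsilon)\ge q$ almost surely.
3. *(Setting I.)* The dimension $p$ is fixed, $\|x_i\|\le B$, and $n^{-1}\sum_{i\in R}x_ix_i^\top\succeq cI$ for every candidate. The $\varepsilon_i$ are independent and symmetric, with $\mathbb E\varepsilon_i^4\le B$.
4. *(Setting II.)* The $\eta_i$ are i.i.d. with mean zero and variance one, independent of $(\zeta,D,g)$. They are either Gaussian or bounded by $B$.

Assumption 2 holds with $D=I$ whenever the noise has an independent $\mathcal N(0,\sigma^2I)$ component. This includes heteroskedastic Gaussian noise. It also holds for independent errors with uniformly Lipschitz log-densities, such as Laplace, logistic and Student errors. The variance in Assumption 4 only fixes the units of $a$.

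We begin with the isolation inequality. Take any finite family of orthogonal projections $\Pi_\kappa$, vectors $\nu_\kappa$, weights $w_\kappa\in[0,1]$ and penalties. Define

$$u_\kappa=\Pi_\kappa(\nu_\kappa+\varepsilon),\qquad A_\kappa=w_\kappa\|u_\kappa\|^2+\mathrm{pen}_\kappa,\qquad e_\kappa=w_\kappa u_\kappa.$$

Let $\tilde\kappa$ minimize $A_\kappa$, with ties broken in a fixed order. Put $\Delta_\kappa=A_\kappa-A_{\tilde\kappa}$ and define the random seminorm

$$\|z\|_*=\max_\kappa\frac{|\langle z,e_\kappa-e_{\tilde\kappa}\rangle|}{\sqrt{\Delta_\kappa}},$$

where $0/0=0$ and $t/0=\infty$ for $t>0$. The *complexity* of the family is

$$W=\mathbb E\max_\kappa\big|g^\top\Pi_\kappa g-\operatorname{tr}\Pi_\kappa\big|+\sigma^{-1}\,\mathbb E\max_\kappa\big|\langle g,\Pi_\kappa(\nu_\kappa+\zeta)\rangle\big|.$$

If there are at most $K$ distinct projections, then for an absolute constant $C$,

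$$W\le C\big[(1+M)\sqrt{n\log 2K}+\log 2K+\mathcal G\big], \tag{2}$$

where

$$M=\frac{\mathbb E\max_\kappa\|\nu_\kappa+\zeta\|}{\sigma\sqrt n},\qquad \mathcal G=\sigma^{-1}\,\mathbb E\max_{\kappa,\kappa'}\langle g,\nu_\kappa-\nu_{\kappa'}\rangle.$$

**Lemma 4.1 (Isolation).** *Under Assumption 2, an independent vector $\gamma\sim\mathcal N(0,I_n)$ satisfies*

$$\mathbb E\|\gamma\|_*\le12\sqrt W/q.$$

The lemma needs no separation between expected scores and no restriction on how candidates overlap. It leads to our first main result.

**Theorem 4.2 (Fixed regressors).** *In Setting I, let Assumptions 1–3 hold with $K$ candidates. Let $\mathcal R_0$ be any nonempty, nonrandom subfamily with $\max_{R\in\mathcal R_0}\|b_R\|=o(\sqrt n)$. Put $\Gamma=\mathbb E\max_{R\in\mathcal R_0}|\langle b_R,\varepsilon\rangle|$, and suppose that*

$$(1+s+\Gamma)^2\log 2K=o(n).$$

*Then every selection $\hat R$ satisfying (1) obeys, for every interval $I$,*

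$$\limsup_{n\to\infty}\ \mathbb P\big(\hat R\in\mathcal R_0,\ T_{\hat R}\notin I\big)\le\mathbb P(N\notin I).$$

*If also $\mathbb P(\hat R\in\mathcal R_0)\to1$, then $T_{\hat R}\Rightarrow N$.*

In particular, let $\mathcal R_0$ consist of all candidates on which the mean is exactly linear. Their coefficients may differ. Then $\Gamma=0$, and exact minimization requires only $\log K=o(n)$.

The allowance for misfit handles boxes that extend slightly beyond a linear region.

**Corollary 4.3.** *Under Assumptions 1 and 3, let $\varepsilon_i\sim\mathcal N(0,\sigma_i^2)$ with $\sigma_i\ge\sigma$. Suppose some candidate $R^*$ has $b_{R^*}=0$ and $\sigma_i=\sigma$ on $R^*$. If $\hat R$ minimizes MSE and $\log K=o(n^{1/5})$, then $T_{\hat R}\Rightarrow N$.*

This covers the response model of Izzo, Liu and Zou when the outside variances are bounded and the true region is a candidate. No variance gap is needed. The target is $\beta_{\hat R}$, the best linear fit to the mean on the selected subgroup.

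Our second main result drops symmetry of the noise, linearity of the baseline and the bound on the number of covariates.

**Theorem 4.4 (Randomized regressor).** *In Setting II, let Assumptions 1, 2 and 4 hold. Suppose there is an admissible candidate, and that all admissible projections have rank at least $m\ge2$. Let $W$ be the complexity of the admissible candidates, with $\nu_\kappa=\mu-f_\kappa$. Put $\Lambda=0$ if $\eta$ is Gaussian, and otherwise put*

$$\Lambda=\frac{\mathbb E\max_{\kappa\ \mathrm{admissible}}\|u_\kappa\|_\infty}{\sigma\sqrt m}.$$

*Then every selection satisfying (1) obeys, for every interval $I$,*

$$\mathbb P\big(\hat\kappa\text{ is admissible},\ T_{\hat\kappa}\notin I\big)\le\mathbb P(N\notin I)+C\left[\left(\frac{(1+s)W}{m}\right)^{1/4}+\Lambda\right],$$

*where $C$ depends only on $c,q,B$. If all candidates are admissible, the last term bounds the Kolmogorov distance between $T_{\hat\kappa}$ and $N$.*

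The term $\Lambda$ requires that no single residual dominate, as in the central limit theorem for one regression. When $m\ge cn$ and $s,M=O(1)$, the other term vanishes if $\log K=o(n)$ and $\mathcal G=o(n)$. Here are two applications under these conditions, with a constant treatment effect.

- **High-dimensional boxes.** Let $a$ and $d=o(n)$ other features be i.i.d. draws from a nondegenerate joint Gaussian distribution, with the innovation $\eta$ independent of the noise. Regress on all of them and an intercept, and select the best box in the other $d$ features. The $t$-test for $a$ is asymptotically exact, even if the baseline $\mu$ is nonlinear.
- **Nonconvex adjustment.** Let treatment be assigned by independent coin flips, and let the errors have bounded fourth moments. Jointly fit the treatment coefficient, an intercept and a member of a uniformly bounded finite function class. For bounded $\mu$, the $t$-test is asymptotically exact whenever $\mathcal G=o(n)$. This is a uniform law of large numbers condition, much weaker than the bound $\mathcal G=O(\sqrt n)$ associated with Donsker classes.

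## 5 Sharpness

The following examples use Setting I with an intercept as the only regressor. "Rejection" refers to the two-sided level-$\alpha$ test of the true value $\beta_{\hat R}$. Selection minimizes MSE exactly, except in (e).

**Proposition 5.1.**

- *(a) Size of the search. For each integer $J\ge3$ and $n$ divisible by $J$, there are $2^{n/J}$ boxes in dimension $n/J$ such that, with $\mu=0$ and standard Gaussian noise,*
$$T_{\hat R}\Rightarrow\frac{J-1}{J-1-2/\pi}\,N.$$
- *(b) Smoothness. With $\mu=0$ and uniform $\pm1$ noise, $J$ candidates can give limiting rejection probability $1-(1-\alpha)^J$.*
- *(c) Symmetry. With $\mu=0$ and i.i.d. centered noise having a finite fourth moment and a nonzero third moment, a fixed number of candidates can give limiting rejection probability arbitrarily close to one.*
- *(d) Near-linearity. The same can happen with standard Gaussian noise and a bounded, nonconstant mean.*
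- *(e) Tolerance. With $\mu=0$, Gaussian noise, two candidates and $s=\delta\sqrt n$ for any fixed $\delta>0$, a rule satisfying (1) can have limiting rejection probability above $\alpha$.*

Examples (a) and (b) also apply in Setting II. With a uniform $\pm1$ treatment and no adjustment, multiplying each response by $a_i$ gives the same location problem.

## 6 Discussion

Under the conditions above, choosing a subgroup for its fit has a vanishing effect on inference about its coefficients. This remains true when the chosen subgroup changes completely from one sample to the next.

### 6.1 Limitations & Future Work

The guarantees average over the selection. They are not conditional on a particular selected subgroup. They also require near-minimization over a fixed list, so they do not cover arbitrary greedy searches or make an exhaustive box search efficient.

Theorem 4.2 keeps the number of regressors fixed. Theorem 4.4 lets it grow, but does not allow the tested regressor to define the subgroup. A result combining both features remains open. We have not optimized the finite-sample bound or measured its accuracy experimentally. Example (b) shows that classification needs separate treatment.

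### 6.2 Societal Impact

These results do not justify an unrestricted search for a significant effect. An analyst relying on them should specify the candidate list and the score in advance. In observational medical data, a valid regression p-value still does not establish a causal effect.

## Appendix A. Geometric Intuition for the Isolation Inequality

This appendix is informal and is not used in the proofs.

Rotate the Gaussian noise toward an independent copy. Each candidate's score traces a periodic curve, and the winning score is their lower envelope. Rotation preserves the noise level, so the terms of order $n$ cancel in the second derivative. Each curve therefore has curvature of order $W$.

A change of winner creates a downward corner in the envelope. Since the envelope is periodic, the total size of its corners is also of order $W$. A nearly tied competitor with a very different slope would force large corners nearby. Few angles lie near such corners, and by rotation invariance the observed noise sits at a typical angle.

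## Appendix B. Omitted Proofs

### B.1 Preliminaries

**Lipschitz log-densities satisfy Assumption 2.** Suppose $\log f$ is $L$-Lipschitz. Let $f_\sigma$ be the convolution of $f$ with $\mathcal N(0,\sigma^2)$, and put $A=\mathbb E e^{L\sigma|N|}$. Then $A^{-1}\le f_\sigma/f\le A$. Thus $f$ is a mixture containing $f_\sigma$ with weight $A^{-1}$. Let $D_{ii}$ indicate this component, independently over $i$. Then

$$\mathbb P(D_{ii}=1\mid\varepsilon)=\frac{f_\sigma(\varepsilon_i)}{Af(\varepsilon_i)}\ge A^{-2}.$$

**Proof of (2).** Chi-squared tail bounds and a union bound control the first term of $W$ by $C(\sqrt{n\log2K}+\log2K)$.

For the second term, condition on $\zeta$ and put $t=\max_\kappa\|\nu_\kappa+\zeta\|$. For a fixed projection $\Pi$, the function $g\mapsto\max_\kappa|\langle\Pi g,\nu_\kappa+\zeta\rangle|$ is $t$-Lipschitz. By Jensen's inequality, its mean can only increase when $\Pi g$ is replaced by $g$, so that mean is at most $t+\sigma\mathcal G$. By Gaussian concentration, maximizing over $K$ projections adds at most $t\sqrt{2\log K}$. Averaging over $\zeta$ proves (2). ∎

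**Convex comparisons.** Write $X\preccurlyeq Y$ if $\mathbb E\psi(X)\le\mathbb E\psi(Y)$ for all convex $\psi$. If $X$ is centered and $|X|\le b$, then

$$X\preccurlyeq2bN,\qquad X\preccurlyeq2b(N^2-1). \tag{3}$$

Indeed, $X$ is dominated by $b$ times a uniform sign. Given the sign of $N$, the conditional mean of $N$ is $\pm\sqrt{2/\pi}$. Given whether $N^2$ exceeds its median, the conditional mean of $N^2-1$ is $\pm t$, where $t>1/2$ because that median is below $1/2$. Jensen's inequality now gives (3). For independent coordinates, we may apply (3) successively to any separately convex function.

**Lemma B.1.** *Let $z$ have independent centered coordinates bounded by $b$. Then*

$$\mathbb E\max_\kappa\Big|\sum_i(\Pi_\kappa)_{ii}z_i\Big|\le2bW.$$

*If the coordinates also have variance one, then $\mathbb E\max_\kappa|z^\top\Pi_\kappa z-\operatorname{tr}\Pi_\kappa|\le10b^2W$.*

*Proof.* The diagonal part of $g^\top\Pi_\kappa g-\operatorname{tr}\Pi_\kappa$ is its conditional expectation given $(|g_i|)_i$. Its expected maximum absolute value is therefore at most $W$. The corresponding bound for the off-diagonal part is $2W$.

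The first claim follows from (3). For the second, apply the first claim to $z_i^2-1$, which gives $2b^2W$. The maximum absolute off-diagonal part is separately convex, so (3) bounds its expectation by $4b^2\cdot2W$. ∎

We will also use the bound

$$\mathbb E\max_\kappa\big|g^\top D\Pi_\kappa Dg-\operatorname{tr}(D\Pi_\kappa)\big|+\sigma^{-1}\mathbb E\max_\kappa\big|\langle Dg,\Pi_\kappa(\nu_\kappa+\zeta)\rangle\big|\le W. \tag{4}$$

It follows from Jensen's inequality by conditioning on $(\zeta,D,Dg)$.

### B.2 Proof of Lemma 4.1

We first prove a deterministic statement.

**Lemma B.2.** *Let $F_\kappa$ be finitely many $2\pi$-periodic $C^2$ functions with $|F_\kappa''|\le L$, and let $h=\min_\kappa F_\kappa$. There is a function $H\ge0$ such that*

$$\frac1{2\pi}\int_0^{2\pi}\sqrt{H(\varphi)}\,d\varphi\le4.2\sqrt L$$

*and, almost everywhere, $(F_\kappa'-h')^2\le4H(F_\kappa-h)$ for all $\kappa$.*

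*Proof.* The function $h(\varphi)-L\varphi^2/2$ is a minimum of concave functions. Hence $\lambda=L\,d\varphi-h''$ is a nonnegative measure. It is periodic, with mass $2\pi L$ per period. Define

$$\lambda^*(\varphi)=\sup_{t>0}\frac{\lambda([\varphi-t,\varphi+t])}{2t}.$$

Radii $t\ge\pi$ contribute at most $2L$. For smaller radii, the Hardy–Littlewood inequality on the circle says that the maximal function exceeds $v$ on a set of length at most $3\cdot2\pi L/v$. Thus the fraction of angles with $\lambda^*>v$ is at most $\min(1,3L/v)$. Integrating this tail bound shows that the average of $\sqrt{\lambda^*}$ is at most $2\sqrt{3L}$.

Fix an angle where $h$ is differentiable and $\lambda^*$ is finite. Since $h''\ge-\lambda$, every real $t$ satisfies

$$h(\varphi+t)\ge h(\varphi)+th'(\varphi)-\int_0^{|t|}\lambda([\varphi-v,\varphi+v])\,dv\ge h(\varphi)+th'(\varphi)-\lambda^*(\varphi)t^2.$$

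On the other hand,

$$h(\varphi+t)\le F_\kappa(\varphi+t)\le F_\kappa(\varphi)+tF_\kappa'(\varphi)+Lt^2/2.$$

Put $H=\lambda^*+L/2$. The quadratic $Ht^2+(F_\kappa'-h')t+(F_\kappa-h)$ is nonnegative for all $t$, so its discriminant is nonpositive. Finally, $2\sqrt3+1/\sqrt2<4.2$. ∎

*Proof of Lemma 4.1.* The statement is scale invariant, so take $\sigma=1$. Set

$$g_\varphi=g\cos\varphi+\gamma\sin\varphi,\qquad\gamma_\varphi=-g\sin\varphi+\gamma\cos\varphi.$$

For every $\varphi$, this pair has the law of $(g,\gamma)$ and is independent of $(\zeta,D)$. Let $F_\kappa(\varphi)$ and $e_\kappa(\varphi)$ be $A_\kappa$ and $e_\kappa$ evaluated at the noise $\zeta+Dg_\varphi$. Differentiation gives

$$F_\kappa'(\varphi)=2\langle D\gamma_\varphi,e_\kappa(\varphi)\rangle,$$

$$F_\kappa''(\varphi)=2w_\kappa\chi_\kappa(\varphi)-2w_\kappa\langle Dg_\varphi,\Pi_\kappa(\nu_\kappa+\zeta)\rangle,$$

where

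$$\chi_\kappa(\varphi)=\|\Pi_\kappa D\gamma_\varphi\|^2-\|\Pi_\kappa Dg_\varphi\|^2=\chi_\kappa(0)\cos2\varphi+\chi_\kappa(\pi/4)\sin2\varphi.$$

Let $W_1,W_2$ be the two terms on the left of (4). The two squared norms in $\chi_\kappa$ have the same conditional mean $\operatorname{tr}(D\Pi_\kappa)$. Hence $\mathbb E\max_\kappa|\chi_\kappa(\varphi)|\le2W_1$ at each fixed angle. It follows that $L=\max_{\kappa,\varphi}|F_\kappa''(\varphi)|$ satisfies

$$\mathbb EL\le8W_1+4W_2\le8W.$$

Where $h$ is differentiable, its derivative equals that of every minimizing $F_\kappa$. Lemma B.2 therefore shows that, at almost every angle, the seminorm of $D\gamma_\varphi$ computed at noise $\zeta+Dg_\varphi$ is at most $\sqrt{H(\varphi)}$. The law of this quantity does not depend on $\varphi$. By Fubini's theorem,

$$\mathbb E\|D\gamma\|_*\le4.2\,\mathbb E\sqrt L\le12\sqrt W.$$

It remains to remove $D$. The seminorm depends only on $\varepsilon$, so Jensen's inequality gives

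$$\mathbb E\big\|\mathbb E[D\mid\varepsilon]\,\gamma\big\|_*\le\mathbb E\|D\gamma\|_*.$$

For fixed $\varepsilon$, the function $t\mapsto\mathbb E_\gamma\|\operatorname{diag}(t)\gamma\|_*$ is convex and even in each coordinate. It is therefore nondecreasing in each $t_i\ge0$. Every diagonal entry of $\mathbb E[D\mid\varepsilon]$ is at least $q$, so the left side is at least $q\,\mathbb E\|\gamma\|_*$. ∎

**Two consequences.** Put $\omega=\mathbb E_\gamma\|\gamma\|_*$. This is a function of $\varepsilon$ with $\mathbb E\omega\le12\sqrt W/q$. Since $\mathbb E|\langle\gamma,v\rangle|\ge\|v\|/2$,

$$\|e_\kappa-e_{\tilde\kappa}\|\le2\omega\sqrt{\Delta_\kappa}\quad\text{for all }\kappa. \tag{5}$$

Thus $\|\cdot\|_*$ is $2\omega$-Lipschitz. The Gaussian Poincaré inequality gives $\mathbb E_\gamma\|\gamma\|_*^2\le5\omega^2$. Holding the seminorm fixed, (3) then gives

$$\mathbb E_z\|z\|_*^2\le20B^2\omega^2 \tag{6}$$

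for every $z$ with independent centered coordinates bounded by $B$.

### B.3 Proof of Theorem 4.2

All candidates in this proof belong to $\mathcal R_0$. Let $P_R$ project onto the column space of the design with its rows outside $R$ set to zero. Then

$$\mathrm{RSS}_R=\sum_{i\in R}\varepsilon_i^2+\|b_R\|^2+2\langle b_R,\varepsilon\rangle-\|P_R\varepsilon\|^2. \tag{7}$$

**Step 1: a selection that ignores the signs.** Put $v_R=w_R\mathbf 1_R$ and

$$A_R=\sum_i v_{R,i}\varepsilon_i^2+w_R\|b_R\|^2+\mathrm{pen}_R.$$

The minimizer $\tilde R$ and the gaps $\Delta_R$ depend only on $|\varepsilon|=(|\varepsilon_i|)_i$. Apply Lemma 4.1 with $\Pi_R=\operatorname{diag}(\mathbf 1_R)$ and $\nu_R=0$. Since $\mathbb E\|\zeta\|^2\le\mathbb E\|\varepsilon\|^2=O(n)$, equation (2) gives $W=O(\sqrt{n\log2K})$. With $t_n=1+s+\Gamma$, the hypothesis implies $t_nW/n\to0$.

Given $|\varepsilon|$, the signs of the errors are independent and uniform. Changing these signs only reflects coordinates in the seminorm, so it leaves $\omega$ unchanged. Define

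$$S_R=n^{-1/2}\sum_i v_{R,i}\varepsilon_ix_i.$$

For each $k\le p$, apply (6) to the seminorm computed at $|\varepsilon|$ and the vector $(\operatorname{sign}(\varepsilon_i)x_{ik})_i$. Simultaneously for all $R$, we obtain

$$\|S_R-S_{\tilde R}\|\le O_P\big(\sqrt{W/n}\big)\sqrt{\Delta_R}. \tag{8}$$

Conditioning on $|\varepsilon|$ also shows that $\mathbb E\|S_{\tilde R}\|^2=O(1)$.

**Step 2: nearly optimal candidates agree with $\tilde R$.** All remaining bounds are uniform over candidates with $\mathrm{score}(R)\le\mathrm{score}(\tilde R)+s\sigma^2$. These include $\hat R$ whenever $\hat R\in\mathcal R_0$.

Assumptions 1 and 3 give $\|P_R\varepsilon\|^2\le c^{-3}\|S_R\|^2$. By (7),

$$\Delta_R\le s\sigma^2+4\max_{R'}|\langle b_{R'},\varepsilon\rangle|+c^{-3}\|S_R\|^2=O_P(t_n)+c^{-3}\|S_R\|^2.$$

Substituting in (8) gives $\|S_R-S_{\tilde R}\|\le o_P(1)(1+\|S_R\|)$. Therefore

$$S_R=S_{\tilde R}+o_P(1),\qquad\Delta_R=O_P(t_n).$$

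Equation (5) now yields

$$n^{-1}\sum_i(v_{R,i}-v_{\tilde R,i})^2\varepsilon_i^2=O_P(t_nW/n)=o_P(1). \tag{9}$$

**Step 3: the standard errors agree.** Assumption 2 implies

$$q\,\mathbb P(|\varepsilon_i|\le t)\le\mathbb P(|\varepsilon_i|\le t,\ D_{ii}=1)\le t/\sigma.$$

For fixed $t>0$, the fraction of errors with $|\varepsilon_i|\le t$ is thus at most $t/(q\sigma)+o_P(1)$. Apply (9) to the other errors and then let $t\downarrow0$. This gives $\|v_R-v_{\tilde R}\|^2=o_P(n)$.

Define

$$G_R=\frac1n\sum_i v_{R,i}x_ix_i^\top,\qquad V_R=\frac1n\sum_i v_{R,i}^2\varepsilon_i^2x_ix_i^\top.$$

The preceding bounds and Cauchy–Schwarz give $G_R=G_{\tilde R}+o_P(1)$ and $V_R=V_{\tilde R}+o_P(1)$. Both matrices are bounded in probability, and $G_R\succeq c^2I$. Discarding the errors of magnitude at most $t$ shows that

$$V_{\tilde R}\succeq c^2t^2\left(c-\frac{B^2t}{q\sigma}-o_P(1)\right)I.$$

For a small fixed $t$, this lower bound is positive and bounded away from zero with probability tending to one.

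The fitted residuals on $R$ differ from the errors by $b_R-P_R\varepsilon$, whose norm is $o_P(\sqrt n)$. Replacing errors by residuals in $V_R$ therefore gives a matrix $\hat V_R=V_{\tilde R}+o_P(1)$. Since

$$\sqrt n(\hat\beta_R-\beta_R)=G_R^{-1}S_R,\qquad n\,\mathrm{se}_{R,j}^2=(G_R^{-1}\hat V_RG_R^{-1})_{jj},$$

we conclude that $T_R=\tilde Z+o_P(1)$, where

$$\tilde Z=\frac{(G_{\tilde R}^{-1}S_{\tilde R})_j}{\sqrt{(G_{\tilde R}^{-1}V_{\tilde R}G_{\tilde R}^{-1})_{jj}}}.$$

**Step 4: normality.** Given $|\varepsilon|$, the variable $\tilde Z$ is a weighted sum of independent signs with variance one. Its largest coefficient is $O_P(\|\varepsilon\|_\infty/\sqrt n)=O_P(n^{-1/4})$. The Berry–Esseen theorem gives $\tilde Z\Rightarrow N$. On the event $\hat R\in\mathcal R_0$ we have $T_{\hat R}=\tilde Z+o_P(1)$, which proves both claims. ∎

### B.4 Proof of Corollary 4.3

Assumption 2 holds with $D=I$. Every candidate has at least $cn/B^2$ points, so MSE minimization has the form (1) with weights bounded below.

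Put $\ell=\log2K$. Gaussian and chi-squared tail bounds applied to (7) give, uniformly in $R$,

$$\mathrm{RSS}_R=\sum_{i\in R}\sigma_i^2+\|b_R\|^2+O_P(\sqrt{n\ell})+\|b_R\|\,O_P(\sqrt\ell).$$

The MSE of $R^*$ is $\sigma^2+O_P(\sqrt{\ell/n})$. Comparing it with that of $\hat R$ gives $\|b_{\hat R}\|^2=O_P(\sqrt{n\ell})$.

Choose $M_n\to\infty$ with $M_n\ell^{5/2}=o(\sqrt n)$, and let

$$\mathcal R_0=\{R:\|b_R\|^2\le M_n\sqrt{n\ell}\}.$$

Then $\mathbb P(\hat R\in\mathcal R_0)\to1$, and the misfits in $\mathcal R_0$ have norm $o(\sqrt n)$. The Gaussian maximal inequality gives $\Gamma^2\ell=O(M_n\sqrt n\,\ell^{5/2})=o(n)$. Theorem 4.2 applies. ∎

### B.5 Proof of Theorem 4.4

Rescale so that $\sigma=1$, and consider only admissible candidates. Constants depend only on $c,q,B$. Put $\rho=(1+s)W/m$. We may assume that $\rho$ is below a small constant, since otherwise the result is trivial. A single candidate already gives $W\ge\sqrt m/C$, so $1/m\le C\rho^2$.

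**Step 1: exact formulas.** Let $r_\kappa=\operatorname{tr}\Pi_\kappa$ and $Z_\kappa=\langle\eta,e_\kappa\rangle/\|e_\kappa\|$. If $e_\kappa=0$, set $Z_\kappa=\eta_1$. Admissibility gives

$$\Pi_\kappa(y-f_\kappa)=\theta_\kappa\Pi_\kappa\eta+u_\kappa.$$

Whenever $u_\kappa$ and the denominators below are nonzero, it follows that

$$\mathrm{score}(\kappa)=A_\kappa-\frac{w_\kappa Z_\kappa^2\|u_\kappa\|^2}{\|\Pi_\kappa\eta\|^2},\qquad T_\kappa=Z_\kappa\sqrt{\frac{r_\kappa-1}{\|\Pi_\kappa\eta\|^2-Z_\kappa^2}}. \tag{10}$$

The minimizer $\tilde\kappa$ of $A_\kappa$ is independent of $\eta$. Hence $\tilde Z=Z_{\tilde\kappa}$ has conditional mean zero and variance one given $\varepsilon$.

**Step 2: a good event.** Define

$$\Xi=(\|\eta\|_*+2\omega|\tilde Z|)(1+|\tilde Z|).$$

By Cauchy–Schwarz and (6), or its Gaussian version, $\mathbb E[\Xi\mid\varepsilon]\le C\omega$. Thus $\mathbb E\Xi\le C\sqrt W$.

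With probability at least $1-C\rho^{1/4}$, all four of the following bounds hold:

$$\max_\kappa\big|\|\Pi_\kappa\eta\|^2-r_\kappa\big|\le\sqrt\rho\,m,\qquad\min_\kappa\|u_\kappa\|^2\ge qm/2,$$

$$|\tilde Z|\le\rho^{-1/8},\qquad\Xi\le\rho^{-1/4}\sqrt W.$$

The last two follow from Markov's inequality. So does the first, using Lemma B.1 for bounded $\eta$ and the definition of $W$ for Gaussian $\eta$. For the second, expand the square to get

$$\|u_\kappa\|^2\ge g^\top D\Pi_\kappa Dg-2\big|\langle Dg,\Pi_\kappa(\nu_\kappa+\zeta)\rangle\big|.$$

We have $\mathbb E\operatorname{tr}(D\Pi_\kappa)\ge qm$. Equation (4) and Lemma B.1, applied to $D_{ii}-\mathbb ED_{ii}$, therefore give

$$\mathbb E\max_\kappa(qm-\|u_\kappa\|^2)_+\le4W.$$

So the second bound fails with probability at most $8W/(qm)\le C\rho$.

**Step 3: comparison on the good event.** Suppose that $\mathrm{score}(\kappa)\le\mathrm{score}(\tilde\kappa)+s$. By (10),

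$$\frac{\Delta_\kappa}{\|e_\kappa\|^2}\le\frac{s}{w_\kappa^2\|u_\kappa\|^2}+\frac{Z_\kappa^2}{w_\kappa\|\Pi_\kappa\eta\|^2}\le\frac{C(s+Z_\kappa^2)}m.$$

We also have the identity

$$Z_\kappa-\tilde Z=\frac{\langle\eta,e_\kappa-e_{\tilde\kappa}\rangle+\tilde Z\,(\|e_{\tilde\kappa}\|-\|e_\kappa\|)}{\|e_\kappa\|}.$$

The definition of the seminorm and (5) now give

$$|Z_\kappa-\tilde Z|\le C\big(\|\eta\|_*+2\omega|\tilde Z|\big)\frac{\sqrt s+|Z_\kappa|}{\sqrt m}\le C\rho^{1/4}\big(1+|Z_\kappa-\tilde Z|\big).$$

For small $\rho$, this implies $|Z_\kappa-\tilde Z|\le C\rho^{1/4}$. In particular, $|Z_\kappa|\le C\rho^{-1/8}$. The square-root factor in (10) is then $1+O(\sqrt\rho)$, and so

$$|T_\kappa-\tilde Z|\le C\rho^{1/4}. \tag{11}$$

This holds for all such candidates at once, including $\hat\kappa$ whenever it is admissible.

**Step 4: normality.** If $\eta$ is Gaussian, $\tilde Z$ is exactly standard normal. Otherwise, the Berry–Esseen theorem bounds its conditional Kolmogorov distance from $N$ by $CB\|u_{\tilde\kappa}\|_\infty/\|u_{\tilde\kappa}\|$. The lower bound in Step 2 makes the unconditional distance at most $C(\Lambda+\rho)$.

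Combining this with (11) and the bounded density of $N$ proves the stated inequality. If all candidates are admissible, applying it to complementary half-lines proves the Kolmogorov bound. ∎

### B.6 Proof of Proposition 5.1

In these examples, $\hat\beta_R$ is the sample mean on $R$ and $\mathrm{se}_R=\sqrt{\mathrm{RSS}_R}/|R|$.

**(a)** Divide the observations into $k=n/J$ blocks of size $J$, and mark two points in each block. A candidate omits exactly one marked point per block. To realize the candidates as boxes, give each block a feature equal to $+1$ and $-1$ on its marked points and zero everywhere else. Each side of the box is $[0,1]$ or $[-1,0]$.

The selected mean $\hat\beta$ minimizes a sum of $k$ independent copies of

$$\psi_t=\min\{(y_1-t)^2,(y_2-t)^2\}+\sum_{i=3}^J(y_i-t)^2.$$

Using the independent variables $(y_1\pm y_2)/\sqrt2$, we find

$$\mathbb E\psi_t=(J-1)(1+t^2)-\sqrt{2/\pi}\;\mathbb E|N-\sqrt2\,t|.$$

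Put $\tau=J-1-2/\pi$. This even function has value $\tau$ and second derivative $2\tau$ at zero, and its second derivative is at least $2\tau$ everywhere. Since $|\hat\beta|\le2n^{-1}\sum_i|y_i|$, the uniform law of large numbers on compact sets gives $\hat\beta\to0$ and $\mathrm{RSS}_{\hat R}/k\to\tau$ in probability.

The loss is locally Lipschitz with a square-integrable constant, and it is almost surely differentiable at zero. Its derivative there is $-2$ times the sum of the retained observations. By symmetry of their signs, this derivative has variance $4\tau$.

Under these conditions, Theorem 5.23 of van der Vaart (1998) gives asymptotic normality of $\sqrt k\,\hat\beta$. The limiting variance is the variance of the derivative divided by the squared curvature, namely $4\tau/(2\tau)^2=1/\tau$. Meanwhile $\sqrt k\,\mathrm{se}_{\hat R}\to\sqrt\tau/(J-1)$. Taking the ratio proves (a).

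For the remaining parts, use disjoint blocks of size $k\to\infty$ and scale the noise to have variance one. For block $j$, put

$$U_j=k^{-1/2}\sum_{i\in\text{block }j}\varepsilon_i,\qquad Y_j=k^{-1/2}\sum_{i\in\text{block }j}(\varepsilon_i^2-1).$$

**(b)** Take $J$ blocks as candidates. Then $\mathrm{RSS}_j=k-U_j^2$ and $T_j=U_j+o_P(1)$. Selection maximizes $|U_j|$, and the $U_j$ converge to independent standard normals.

**(c)** With the same candidates, $\mathrm{RSS}_j=k+\sqrt k\,Y_j+O_P(1)$. The pairs $(U_j,Y_j)$ converge to independent bivariate normals with correlation $\varrho\ne0$. Thus

$$T_{\hat R}\Rightarrow\varrho\min_{j\le J}N_j+\sqrt{1-\varrho^2}\,N_0$$

for independent standard normals $N_0,\dots,N_J$. The magnitude of this limit diverges in probability as $J\to\infty$.

**(d)** Give block $0$ mean $-1$ and blocks $1,\dots,J$ mean $+1$. Candidate $j$ is the union of blocks $0$ and $j$, so its target is zero. Up to a term shared by all candidates,

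$$\mathrm{RSS}_j=\sqrt k\,(2U_j+Y_j)+O_P(1),$$

and $T_j=(U_0+U_j)/2+o_P(1)$. The variables $U_j$ and $2U_j+Y_j$ have positive limiting correlation. The argument for (c) applies.

**(e)** Take two blocks as candidates. Their Gaussian sample means are independent of their residual sums of squares. The scores differ by at most $\delta\sqrt n$ with a limiting probability $t>0$. On that event choose the larger $|T_j|$, and otherwise choose the smaller score. The limiting rejection probability is $\alpha+t\alpha(1-\alpha)>\alpha$. ∎
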